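# The Loss of Compositional Structure Under Integration With Applications to Dynamical Systems and Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can avoid the curse of dimensionality when the target is a composition of functions with few inputs. Models of dynamical systems usually have this structure, and Kang and Gong showed that their numerical solutions inherit it. We prove that the exact solutions do not. For every pattern of couplings and almost every cubic vector field with that pattern, no component of the flow is a finite composition of smooth functions of fewer variables than the component depends on. This remains true if arbitrary polynomial nodes and implicit equations are allowed. The same conclusion holds for the Lorenz-96 model in every prime dimension $d\ge5$, for every nonzero forcing and every positive time. For almost all parameters, it also holds for the optimal regulator of that model. For nodes with $m$ derivatives, we prove a polynomial lower bound on the cost of approximation, both for flows with a single nonlinear node and for convex optimal control.

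## 1 Introduction

A large part of the theory of deep learning assumes that the target function is compositional: it is computed by a finite directed acyclic graph (DAG) whose nodes are smooth functions of few variables. The rates of approximation and estimation are then governed by the input dimension of the nodes [2, 3, 4]. Kang and Gong [1] developed an algebra of such functions and applied it to differential equations and optimal control. They observed that the compositional structure of a vector field is visible in the model, whereas that of its flow is unknown. They avoided the difficulty by approximating a numerical algorithm, whose DAG grows as the tolerance decreases. Later results on transport equations and optimal control follow the same route [5, 6]. The paper [1] closes by proposing a search for compositional representations in nonlinear control.

In this paper, we determine whether flows and optimal feedback laws have such representations. Our contributions are as follows. 1) We prove an obstruction to compositional representation for solutions of first-order partial differential equations. It is independent of the size and shape of the graph, and it is one dimension stronger than the classical count of Taylor coefficients (Theorem 1). 2) We show that integration destroys all compositional structure, for the Lorenz-96 example of [1] in prime dimensions (Theorem 2) and for almost every polynomial system on any coupling graph (Theorem 3). 3) For nodes with $m$ derivatives, we show that accuracy $\epsilon$ forces the number of nodes or their sensitivity to grow like $\epsilon^{-c/m}$, where $c>0$ depends only on the dimension. Time stepping achieves $\epsilon^{-1/m}$ (Theorem 4). 4) We prove results of both kinds for optimal control (Theorems 5 and 6).

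## 2 Time stepping vs. integration: where is the structure lost?

Consider a system with one nonlinear node,
$$
\dot x_j=\mu_jx_j\quad(1\le j\le d),\qquad \dot y=\sigma(x_1+\cdots+x_d).
$$
Its flow contains the function $\int_0^T\sigma(\sum_je^{\mu_jt}x_j)\,dt$. A quadrature rule replaces the integral by finitely many copies of $\sigma$. The exact integral seems to need infinitely many, but this impression can be wrong: if $\sigma$ is a polynomial, so is the integral. A lower bound must exclude every DAG, including those whose nodes have nothing to do with the model.

This is a question of the type of Hilbert's 13th problem. Continuous nodes of one variable, together with addition, represent every continuous function on a cube [7], so smoothness is essential. There are two classical ways to use it. Vitushkin's method compares the metric entropy of function classes [8]. It does not apply here, since the flows are parametrized by the low-dimensional nodes of their vector fields. The method of Hilbert and Ostrowski [9, 10] counts independent Taylor coefficients. A flow in $\mathbb R^d$ satisfies a first-order partial differential equation, which leaves $O(n^{d-1})$ independent coefficients of order at most $n$. A node with $d-1$ inputs has as many, so counting cannot give a sharp answer. Results on linear superpositions [11] keep the inner functions fixed. Stepanova [12] constructed solutions of algebraic differential equations that are not compositions of analytic univariate functions and addition. Katriel [13] proved that generic polynomial flows are not differentially algebraic in the initial values. This does not restrict their compositional structure, because an arbitrary node need not be differentially algebraic either.

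The closest earlier methods come from differential Galois theory. Galois groups of higher variational equations were used by Morales-Ruiz, Ramis and Simó [14] to prove non-integrability. Casale [15] and Casale and Weil [16] proved irreducibility of second-order equations from the size of such groups and the growth of transcendence degrees. We borrow these ideas, and Johnson's linearization by Kähler differentials [17]. The additional step is to count Taylor coefficients along a single trajectory. There a node with $k$ inputs can account for only $O(n^{k-1})$ independent coefficients of the solution. For finite smoothness, we combine an elementary form of Bony's paralinearization [18] with the familiar fact that ridge functions have thin Fourier support, used for instance in [19].

Section 3 proves the obstructions. Section 4 gives a method for producing independent Taylor coefficients. They are applied to differential equations in Section 5 and to optimal control in Section 6.

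## 3 Some properties shared by all compositional functions

### 3.1 Notations and definitions

Bold letters denote vectors, and $z_+=\max\{z,0\}$. The flow of $\dot{\mathbf x}=\mathbf f(\mathbf x)$ is $\boldsymbol\phi(t;\mathbf x)$. We identify a vector field $X$ with the operator $\sum_iX_i\partial_i$. For $X=\mathbf f$ and $\boldsymbol\phi=\boldsymbol\phi(T;\cdot)$,
$$
X\boldsymbol\phi=\mathbf f(\boldsymbol\phi).\tag{1}
$$

As in [1], a compositional function is given by a finite DAG of scalar nodes. A node is *linear* if it is an affine function and *general* otherwise. A node is in $W^\infty_m$ if it is defined on a cube and its derivatives of order at most $m$ are essentially bounded.

**Definition 1** (Sensitivity bound). Let $g$ be a compositional function defined near the origin, with $N\ge1$ general nodes in $W_m^\infty$, $m\ge2$. Number these nodes in the order of evaluation. Let $\mathbf q_v$ be the argument of node $v$, and let $\mathbf q_{N+1}$ be the output. Add a free variable $\eta_w$ to the value of node $w$, and put
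$$
A_v=\frac{\partial\mathbf q_v}{\partial\mathbf x},\qquad \mathbf p_{vw}=\frac{\partial\mathbf q_v}{\partial\eta_w}\qquad\text{at }\mathbf x=0,\ \boldsymbol\eta=0.
$$
A *sensitivity bound* is a number $S\ge1$ that bounds all $|A_v|$, all $|\mathbf p_{vw}|$, and the $W^\infty_m$ norms of the general nodes.

The features in [1] control the norms of the nodes and the sensitivity of the output. The number $S$ also controls the sensitivity of hidden nodes. It is finite for every such $g$.

For smooth nodes, we allow a larger family, in which the graph may have cycles.

**Definition 2** (Compositional dimension). A *representation* of $\mathbf u$ on an open set $U\subset\mathbb R^d$ is a finite list of $C^\infty$ functions $w_v$ that includes the components of $\mathbf u$ and satisfies
$$
w_v=g_v(\mathbf q_v),\qquad \det(I-J)\ne0,\qquad J=(\partial g_v/\partial w_{v'}).\tag{2}
$$
Here the nodes $g_v$ are $C^\infty$, and $\mathbf q_v$ lists some of the $x_i$ and $w_{v'}$. The *compositional dimension* $\operatorname{cd}(\mathbf u)$ is the least $k\ge1$ such that, on some nonempty open set, $\mathbf u$ has a representation in which every non-polynomial node has at most $k$ inputs.

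Always $\operatorname{cd}(\mathbf u)\le d$. For a DAG, $J$ is strictly triangular, so the condition on $I-J$ holds automatically. Cycles allow division, algebraic functions and implicit numerical schemes. DAGs with continuous nodes made of finitely many smooth pieces, such as ReLU and splines, are covered as well, because each node uses a single piece on some open set.

We call a polynomial vector field $X$ *observable from $x_i$* if the map $\mathbf P=(x_i,Xx_i,\dots,X^{d-1}x_i)$ has a Jacobian determinant that is not identically zero.

**Proposition 1.** *Appending partial derivatives of $\mathbf u$ to $\mathbf u$ does not increase its compositional dimension. If $\mathbf f$ is polynomial and observable from $x_i$, then $\operatorname{cd}(\phi_i)=\operatorname{cd}(\boldsymbol\phi)$.*

*Proof.* Differentiating (2) gives a linear system for the derivatives of the $w_v$, with matrix $I-J$. Its coefficients $(\partial_jg_v)(\mathbf q_v)$ are nodes with the same inputs as $g_v$. This proves the first statement. By (1), $\mathbf P(\boldsymbol\phi)=\mathbf z$, where $\mathbf z=(\phi_i,X\phi_i,\dots,X^{d-1}\phi_i)$. Append the polynomial nodes $\boldsymbol\phi=\boldsymbol\phi-\mathbf P(\boldsymbol\phi)+\mathbf z$ to a representation of $\mathbf z$. Since $\boldsymbol\phi$ is a local diffeomorphism, (2) holds on a dense open subset. ♦

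**Definition 3** (Independence along a vector field). Let $X$ be analytic on an open set $D$. Analytic functions on $D$ are *independent along $X$* if, for any distinct monomials $M_1,\dots,M_p$ in them, the Wronskian $\det(X^{i-1}M_j)$ vanishes on no open subset of $D$. We write $\rho_n(\mathbf u)$ for the largest number of partial derivatives $\partial^\alpha u_l$, $|\alpha|\le n$, that are independent along $X$.

If $D$ is connected, it suffices that the functions be algebraically independent over $\mathbb C$ when restricted to one trajectory of $X$.

### 3.2 Smooth nodes

**Theorem 1.** *Let $\mathbf u$ be an analytic solution of*
$$
\sum_{i=1}^dX_i(\mathbf x,\mathbf u)\,\partial_i\mathbf u=\mathbf G(\mathbf x,\mathbf u),\tag{3}
$$
*where $X_i$ and $\mathbf G$ are polynomials. If $\operatorname{cd}(\mathbf u)\le k$, then $\rho_n(\mathbf u)=O(n^{k-1})$ along the vector field $X=X(\mathbf x,\mathbf u(\mathbf x))$.*

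We use the following standard facts [20, Appendix D]. Let $\mathcal D=\mathbb E[\partial_1,\dots,\partial_d]$ be the ring of linear differential operators over a differential field $\mathbb E$. Filter a finitely generated $\mathcal D$-module $\mathcal M$ by the spans $\mathcal M_n$ of the derivatives of order at most $n$ of its generators. The associated graded module over $\mathbb E[\xi_1,\dots,\xi_d]$ has a support $\operatorname{Ch}\mathcal M$ that does not depend on the generators. Every submodule $\mathcal M'$ is finitely generated, and
$$
\operatorname{Ch}\mathcal M=\operatorname{Ch}\mathcal M'\cup\operatorname{Ch}(\mathcal M/\mathcal M'),\qquad \dim_{\mathbb E}\mathcal M_n=O(n^{\dim\operatorname{Ch}\mathcal M}).\tag{4}
$$

*Proof of Theorem 1.* Take a representation (2), and put $g_{v,\alpha}=(\partial^\alpha g_v)(\mathbf q_v)$. Consider the ring generated over $\mathbb Q$ by the coordinates, the coefficients of all polynomials in (2) and (3), the $g_{v,\alpha}$, and $1/\det(I-J)$. It is countable and closed under differentiation. By Baire's theorem, there is a point $\mathbf x_0$ that lies on the boundary of the zero set of none of its elements. An element that vanishes at $\mathbf x_0$ then vanishes nearby. Hence the germs at $\mathbf x_0$ form an integral domain. Let $\mathbb E$ be its field of fractions, $\mathbb E_0$ the subfield generated by the coordinates and the coefficients, and $\mathbb E_X$ the subfield annihilated by $X$.

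Let $\delta:\mathbb E\to\Omega_{\mathbb E/\mathbb E_0}$ be the universal derivation. The rule
$$
\partial_i(a\,\delta b)=(\partial_ia)\,\delta b+a\,\delta(\partial_ib)
$$
makes $\Omega_{\mathbb E/\mathbb E_0}$ a $\mathcal D$-module [17]. Define
$$
\vartheta_{v,\alpha}=\delta g_{v,\alpha}-\sum_jg_{v,\alpha+e_j}\,\delta q_{v,j}.
$$
These elements vanish for polynomial nodes. The chain rule gives
$$
\partial_i\vartheta_{v,\alpha}=\sum_j(\partial_iq_{v,j})\,\vartheta_{v,\alpha+e_j}.\tag{5}
$$
Let $\mathcal M=\sum_v\mathcal D\vartheta_{v,0}$. Since $(I-J)\,\delta\mathbf w=(\vartheta_{v,0})_v$, every $\delta u_l$ belongs to $\mathcal M$.

By (5), $\vartheta_{v,0}$ is annihilated by every vector field over $\mathbb E$ that annihilates $\mathbf q_v$. Therefore
$$
\operatorname{Ch}(\mathcal D\vartheta_{v,0})\subset\Pi_v:=\operatorname{span}_j\nabla q_{v,j}.
$$
Let $\mathcal M'$ be the sum of the $\mathcal D\vartheta_{v,0}$ with $X\mathbf q_v=0$. Let $\mathcal N\subset\mathcal M/\mathcal M'$ be generated by the images of the $\delta u_l$.

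Applying $\delta$ to (3) shows that $\sum_iX_i\partial_i\delta u_l$ lies in the $\mathbb E$-span of the $\delta u_{l'}$. Thus $\operatorname{Ch}\mathcal N$ lies in $X^\perp=\{\xi:\xi\cdot X=0\}$. By (4),
$$
\operatorname{Ch}\mathcal N\subset\bigcup_v(\Pi_v\cap X^\perp),
$$
where the union is over non-polynomial nodes with $X\mathbf q_v\ne0$. Each of these $\Pi_v$ has dimension at most $k$ and is not contained in $X^\perp$. Hence $\dim\mathcal N_n=O(n^{k-1})$.

If $X\mathbf q_v=0$, then all $q_{v,j}$ and $g_{v,\alpha}$ lie in $\mathbb E_X$. By (5), the natural map to $\Omega_{\mathbb E/\mathbb E_X(\mathbf x)}$ therefore sends $\mathcal M'$ to zero. In that space, the differentials of the $\partial^\alpha u_l$, $|\alpha|\le n$, span a subspace of dimension $O(n^{k-1})$. In characteristic zero, this dimension is their transcendence degree over $\mathbb E_X(\mathbf x)$. Their transcendence degree over $\mathbb E_X$ is larger by at most $d$. Finally, an algebraic relation over $\mathbb E_X$ makes the Wronskian of its monomials vanish near $\mathbf x_0$. ♦

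### 3.3 Nodes of finite smoothness

In this subsection, $g$ is a scalar function as in Definition 1, and every general node has fewer than $d$ inputs. We put $K=C_0NS$, where $C_0$ is a large constant independent of $g$. The letter $\nu$ denotes an absolute constant, which may increase from line to line.

**Proposition 2.** *There is a function $\tau$, which is a finite sum of polynomials multiplied by bounded Borel functions of the $A_v\mathbf x$, $v\le N$, such that*
$$
|g(\mathbf x)-g(0)-\tau(\mathbf x)|\le(K^\nu|\mathbf x|)^{2m-1}\quad(|\mathbf x|\le K^{-\nu}),\qquad
|\tau(\mathbf x)|\le K^\nu(1+K^\nu|\mathbf x|)^{2m}\quad(\mathbf x\in\mathbb R^d).
$$
*Each term of $\tau$ involves a single $v$.*

*Proof.* By Whitney's extension theorem, we may assume that the nodes are defined everywhere, with norms at most $CS$. Write $O_*(j)$ for a quantity bounded by $(K^\nu|\mathbf x|)^j$ when $|\mathbf x|\le K^{-\nu}$.

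Expand node $v$ at $\mathbf q_v(0)$. Let $P_v$ consist of its Taylor terms of degrees $2,\dots,m-1$, and let $r_v$ be the remainder. Then $|\partial^\alpha r_v(\mathbf z)|\le CS|\mathbf z|^{m-|\alpha|}$ for $|\alpha|\le m$. Put $\mathbf z_v=\mathbf q_v(\mathbf x)-\mathbf q_v(0)$. Solving the linear part of the triangular system gives the exact identity
$$
\mathbf z_v=A_v\mathbf x+\sum_{w<v}\mathbf p_{vw}\big(P_w(\mathbf z_w)+\eta_w\big),\qquad \eta_w=r_w(\mathbf z_w).\tag{6}
$$
By induction on $v$, $|\mathbf z_v|\le2S|\mathbf x|$ for $|\mathbf x|\le K^{-3}$. Hence $\|\boldsymbol\eta\|_1=O_*(m)$.

With $\boldsymbol\eta$ regarded as free, (6) defines polynomials $\mathbf Z_v(\mathbf x,\boldsymbol\eta)$. The same induction gives
$$
|\mathbf Z_v|\le2S(|\mathbf x|+\|\boldsymbol\eta\|_1)\le\tfrac12
$$
for complex arguments with $|\mathbf x|,\|\boldsymbol\eta\|_1\le K^{-3}$. Put $\tilde{\mathbf z}_v=\mathbf Z_v(\mathbf x,0)$. By (6), $\tilde{\mathbf z}_v-A_v\mathbf x=O_*(2)$. Cauchy's estimates in $\boldsymbol\eta$ give $\mathbf z_v-\tilde{\mathbf z}_v=O_*(m)$ and
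$$
g(\mathbf x)-g(0)=Z_{N+1}(\mathbf x,0)+\sum_v\partial_{\eta_v}Z_{N+1}(\mathbf x,0)\,r_v(\mathbf z_v)+O_*(2m).
$$
Moreover, $r_v(\mathbf z_v)=r_v(\tilde{\mathbf z}_v)+O_*(2m-1)$, and
$$
r_v(\tilde{\mathbf z}_v)=\sum_{|\alpha|<m}\frac{\partial^\alpha r_v(A_v\mathbf x)}{\alpha!}(\tilde{\mathbf z}_v-A_v\mathbf x)^\alpha+O_*(2m).
$$
After substitution there are at most $CN$ terms. Their polynomial factors are bounded by $K^3$ on the complex ball of radius $K^{-3}$. Truncate these factors at degree $2m-2$, and replace each $\partial^\alpha r_v$ by zero outside the unit ball. By Cauchy's estimates in $\mathbf x$, the resulting function $\tau$ satisfies both bounds. ♦

**Assumption A.** *We have $d\ge2$, the pair $(A,\mathbf c^T)$ is observable, and $e^{At}$ is not a multiple of the identity for $0<t\le T$.*

**Proposition 3.** *Suppose that Assumption A holds. Let $w$ be continuous and not identically zero on $[0,T]$, and put*
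$$
H(\mathbf x)=\int_0^Tw(t)\,(\mathbf c^Te^{At}\mathbf x)_+^m\,dt.
$$
*On a cube $D$ centered at the origin, let $u$ equal a linear function plus $H+O(|\mathbf x|^{4m/3})$. Then there is $c>0$, independent of $g$, such that*
$$
\sup_D|u-g|\ge c\,(NS)^{-\nu dm}.
$$

*Proof.* Let $\epsilon=\sup_D|u-g|$, so that $|g(0)|\le\epsilon$. Absorb the linear part of $u$ into $\tau$. Apply the first bound of Proposition 2 near the origin and the second elsewhere. With $M=K^\nu$, we obtain
$$
|H(\mathbf x)-\tau(\mathbf x)|\le2\epsilon+(M|\mathbf x|)^{4m/3}+(M|\mathbf x|)^{2m},\qquad\mathbf x\in\mathbb R^d.\tag{7}
$$

Put $\mathbf n(t)=e^{A^Tt}\mathbf c$, and fix a closed interval in $(0,T)$ on which $w\ne0$. Choose unit vectors $\mathbf e_v\in\ker A_v$. By observability, at every $t$ some derivative of $\mathbf n(t)\cdot\mathbf e_v$ of order less than $d$ has modulus at least a fixed positive constant. Thus the interval splits into boundedly many pieces, on each of which one such derivative stays away from zero.

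We recall that $|\varphi^{(j)}|\ge1$ on an interval, $j\ge1$, implies that $\{|\varphi|\le\theta\}$ has measure at most $C_j\theta^{1/j}$ [21]. Hence $\{t:|\mathbf n(t)\cdot\mathbf e_v|\le2\theta\}$ has measure at most $C\theta^{1/(d-1)}$. For $\theta=K^{-d}$, we can therefore find $t_0$ in the interval with $|\mathbf n(t_0)\cdot\mathbf e_v|>2\theta$ for all $v$.

Let $\chi\ge0$ be smooth and supported in the unit ball, with $\chi(0)=1$. Define $\psi$ by $\hat\psi(\xi)=\chi((\xi-\mathbf n(t_0))/\theta)$. Then $\int|\psi||\mathbf x|^j\le C_j\theta^{-j}$. Since $\hat\psi$ vanishes near $\mathbf e_v^\perp$, the product of $\psi$ and any polynomial integrates to zero over every line parallel to $\mathbf e_v$. Therefore
$$
\int\psi(\mathbf x)\,\tau(\varrho\mathbf x)\,d\mathbf x=0\qquad\text{for all }\varrho>0.
$$

Away from zero, the Fourier transform of $z_+^m$ is a nonzero multiple of $\lambda^{-m-1}$. Hence, with $c_m\ne0$,
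$$
\int\psi H=c_m\int_0^T\!\!\int_{\mathbb R}w(t)\,\hat\psi(\lambda\mathbf n(t))\,\lambda^{-m-1}\,d\lambda\,dt.
$$
Distinct times give nonparallel vectors $\mathbf n(t)$. Indeed, $\mathbf c^T(e^{At}-\lambda I)=0$ implies $e^{At}=\lambda I$ by observability. By compactness, the integrand is supported near $(t,\lambda)=(t_0,1)$ when $C_0$ is large, and there it has one sign. Its modulus is bounded below on a square of side $c\theta$. Thus $|\int\psi H|\ge c\theta^2$.

Now integrate (7), evaluated at $\varrho\mathbf x$, against $|\psi|$. For $M\varrho\le\theta$, the homogeneity of $H$ gives
$$
c\theta^2\varrho^m\le C\epsilon+C(M\varrho/\theta)^{4m/3}.
$$
Take $\varrho=(\theta/M)^8$. The last term is then at most $C\theta^2\varrho^m/M^2$ and can be absorbed. We conclude that $\epsilon\ge c\theta^2\varrho^m\ge cK^{-\nu dm}$. ♦

## 4 Taylor coefficients along a trajectory

To apply Theorem 1, we need lower bounds on $\rho_n$. Put $s=e^{-t}$ and $\mathbb K=\mathbb C(s)$, and consider
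$$
\dot y_j=(\mu_j+\omega_js)\,y_j+h_j(\mathbf y).\tag{8}
$$
Here $\mu_j,\omega_j\in\mathbb C$, and the $h_j$ are power series without terms of degree less than two. Let $Y(t;\mathbf y)$ be the solution with initial value $\mathbf y$, as a formal power series in $\mathbf y$. Its coefficients are entire functions of $t$. Its linear part is diagonal, with entries $E_j=\exp(\mu_jt+\omega_j(1-s))$.

Let $\mathbb L_n$ be the field generated over $\mathbb K$ by the coefficients of degree at most $n$. The monomials in $Y$, truncated at degree $n$, give a fundamental matrix of a linear system over $\mathbb K$. Thus $\mathbb L_n/\mathbb K$ is a Picard–Vessiot extension. We use three classical facts.

- Every differential automorphism of $\mathbb L_n$ over $\mathbb K$ extends to $\mathbb L_{n+1}$, and hence to $\mathbb L=\bigcup_n\mathbb L_n$ [22, Proposition 1.34].
- An element of $\mathbb L_1$ that satisfies a linear differential equation over $\mathbb K$ lies in the ring $\mathbb K[E_j^{\pm1}]$ [22, Corollary 1.38].
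- If antiderivatives of elements of $\mathbb L_1$ are algebraically dependent over $\mathbb L_1$, then a nontrivial linear combination of them with constant coefficients lies in $\mathbb L_1$ [23].

Let $\sigma$ be a differential automorphism of $\mathbb L$ over $\mathbb K$. Then $\sigma Y$ also solves (8), so $\sigma Y=Y\circ g_\sigma$ for an invertible series $g_\sigma$ with constant coefficients. The map $\sigma\mapsto g_\sigma$ is a homomorphism.

**Definition 4** (Attained vector fields). A homogeneous polynomial vector field $P$ of degree $n\ge2$ is *attained* if
$$
g_\sigma=\mathrm{id}+cP+O(|\mathbf y|^{n+1})
$$
for some $\sigma$ and some $c\ne0$.

Taking group commutators shows that the Lie bracket of two attained fields is attained. The next proposition supplies the first attained fields. We say that an antiderivative of a nonzero multiple of $e^{at-bs}$ has *type* $(a,b)$.

**Proposition 4.** *Suppose that $\mathbb L_n=\mathbb L_1(I_1,\dots,I_r)$, where $I_i$ has type $(a_i,b_i)$ and $\dot I_i$ is a monomial in the $E_j^{\pm1}$. Suppose that $b_1\ne0$, that $a_1$ is not a negative integer, and that no $i\ne1$ has both $b_i=b_1$ and $a_i-a_1\in\mathbb Z$. Then some $\sigma$ fixes $\mathbb L_1(I_2,\dots,I_r)$ and sends $I_1$ to $I_1+1$.*

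*Proof.* It suffices to show that $I_1$ is transcendental over $\mathbb L_1(I_2,\dots,I_r)$. Suppose not. Apply the third fact to $I_1$ and a transcendence basis chosen among the other $I_i$. We get $I_1+\sum_{i>1}c_iI_i\in\mathbb L_1$. By the second fact, this element lies in $\mathbb K[E_j^{\pm1}]$.

That ring is a direct sum of lines $\mathbb Ke^{at-bs}$, indexed by pairs $(a\bmod\mathbb Z,\,b)$, and differentiation preserves each line. Hence $e^{a_1t-b_1s}$ has an antiderivative $R(s)e^{a_1t-b_1s}$ with $R$ rational. This means that
$$
-sR'+(a_1+b_1s)R=1.
$$
The function $R$ cannot have a pole at any $s\ne0$, so it is a Laurent polynomial. Comparing the highest powers shows that its highest exponent is $-1$. Comparing the lowest powers shows that its lowest exponent equals $a_1$. Thus $a_1$ is a negative integer, a contradiction. ♦

Now suppose that (8) governs the deviation from a trajectory $\bar{\mathbf x}(t)$ of $\mathbf f$. We allow a change of the deviation variables that does not depend on $t$, and restriction to an invariant subspace of deviations. The *doubled system* consists of (8) and a second copy, in variables $\tilde{\mathbf y}$, in which $s$ is replaced by $\kappa s$, $\kappa=e^{-T}$. The second copy governs the deviation from $\bar{\mathbf x}(t+T)$.

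**Proposition 5.** *Suppose that $r$ distinct monomial fields $\tilde{\mathbf y}^\alpha\,\partial/\partial\tilde y_j$ of degree at most $n$ are attained for the doubled system. Then $r$ partial derivatives of $\boldsymbol\phi(T;\cdot)$ of order at most $n$ are algebraically independent over $\mathbb C$ along $\bar{\mathbf x}(t)$.*

*Proof.* In the deviation variables, the Taylor series of $\boldsymbol\phi(T;\cdot)$ at $\bar{\mathbf x}(t)$ is
$$
Z(t)=\tilde Y(t)\circ Z(0)\circ Y(t)^{-1}.
$$
All three factors have diagonal linear parts. Consider an automorphism that attains $\tilde{\mathbf y}^\alpha\partial/\partial\tilde y_j$. It adds a nonzero element of $\mathbb L_1$ to the coefficient of $\mathbf y^\alpha$ in $Z_j$. It fixes $\mathbb L_1$ and all other coefficients of $Z$ of degree at most $|\alpha|$.

Order the $r$ coefficients by degree. Each has an infinite orbit under an automorphism that fixes its predecessors, so it is transcendental over them. All of them lie in the field generated over $\mathbb C$ by the partial derivatives of order at most $n$. ♦

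## 5 Ordinary differential equations

The Lorenz-96 model [24] is
$$
\dot x_i=x_{i-1}(x_{i+1}-x_{i-2})-x_i+F,\qquad i\in\mathbb Z/d\mathbb Z.\tag{9}
$$
Its vector field has $d$ general nodes, each with two inputs [1]. The quadratic terms conserve $|\mathbf x|^2$, so $\boldsymbol\phi(T;\cdot)$ is analytic on all of $\mathbb R^d$.

**Theorem 2.** *Let $d\ge5$ be prime, $F\ne0$ and $T>0$.*

1. *Every component of the flow of (9) satisfies $\operatorname{cd}(\phi_i(T;\cdot))=d$.*
2. *Suppose that, on some open set, $\boldsymbol\phi(T;\cdot)$ is computed by a DAG with $C^m$ nodes, $m\ge2$. If it has $N$ non-polynomial nodes, each with at most $k$ inputs, then*
$$
N\binom{m+k}{k}\ge\frac1d\binom{m+d-3}{d-1}-d.
$$

**Remark 1.** By part 1, every representation of a component contains a non-polynomial node with at least $d$ inputs. For $m=d$ and $k\le d/2$, part 2 gives $N\ge1.5^d$ when $d$ is large.

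*Proof of Theorem 2.* We use the trajectory $\bar x_i(t)=F+s$. Let $\zeta$ be a primitive $d$-th root of unity, and write $x_i=F+s+\sum_jy_j\zeta^{ij}$. Then
$$
\dot y_r=(F\omega_r-1+\omega_rs)\,y_r+\sum_{j+l=r}\zeta^{-j}\omega_l\,y_jy_l,\qquad\omega_r=\zeta^r-\zeta^{-2r}.\tag{10}
$$

We need one arithmetic fact.

> $(*)$ If $\sum_rn_r\omega_r=0$ with integers $n_r$, at most three of them positive and at most three negative, then $n_r=0$ for all $r\ne0$.

Indeed, the only rational relation among the $\zeta^r$ is that their sum vanishes. Hence $n_r-n_{-r/2}$ is independent of $r$. Its sum over $r$ is zero, so $n_r$ is constant on the orbits of multiplication by $-2$. Every nonzero orbit has at least four elements, since $d$ does not divide $(-2)^p-1$ for $p=1,2,3$. This proves $(*)$.

The coefficient of $y_jy_l$ in (10) is a nonzero multiple of
$$
\zeta^{-j}\omega_l+\zeta^{-l}\omega_j=-\zeta^{-j-l}(\omega_{-j}+\omega_{-l}).
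$$
By $(*)$, it is nonzero unless $j=l=0$.

Put $\Omega_{jl}=\omega_j+\omega_l-\omega_{j+l}$. This weight is zero if $j=0$ or $l=0$. For $j,l\ne0$, $(*)$ shows that it is nonzero and determines the unordered pair $\{j,l\}$. Its complex conjugate is $\Omega_{-j,-l}$, so it is real exactly when $l=-j$.

The coefficient of $y_jy_l$ in $Y_{j+l}$ is a constant times $E_{j+l}I_{jl}$, where
$$
I_{jl}=\int_0^tE_jE_l/E_{j+l}.
$$
This integral has type $(F\Omega_{jl}-1,\ \Omega_{jl})$. Its counterpart $\tilde I_{jl}$ in the second copy has type $(F\Omega_{jl}-1,\ \kappa\Omega_{jl})$. These integrals generate $\mathbb L_2$ over $\mathbb L_1$ for the doubled system.

If $j,l,j+l\ne0$, then neither $F\Omega_{jl}$ nor $F(1-\kappa)\Omega_{jl}$ is real. Proposition 4 therefore applies to $\tilde I_{jl}$, and
$$
P_{jl}=\tilde y_j\tilde y_l\,\partial/\partial\tilde y_{j+l}
$$
is attained.

The real weights $\Omega_{j,-j}$, $j\ne0$, are nonzero and have sum zero. Choose $j_0$ so that $F\Omega_{j_0,-j_0}$ is positive and as small as possible. Then $\kappa\Omega_{j_0,-j_0}$ is not a weight. By Proposition 4, $\tilde y_{-j_0}\tilde y_{j_0}\,\partial/\partial\tilde y_0$ is attained as well.

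For a monomial $M$,
$$
[P_{jl},\,M\,\partial/\partial\tilde y_0]=(P_{jl}M)\,\partial/\partial\tilde y_0.
$$
Thus we may split any factor $\tilde y_{j+l}$ of $M$ into $\tilde y_j\tilde y_l$. Every monomial $\tilde{\mathbf y}^\alpha$ with nonzero indices that sum to $j_0$ arises from $\tilde y_{j_0}$ in this way. To see this, reverse the process: among three nonzero residues, some two have a nonzero sum, and the last two have sum $j_0$. Hence all the fields $\tilde y_{-j_0}\tilde{\mathbf y}^\alpha\,\partial/\partial\tilde y_0$ are attained.

Any monomial of degree at most $n-2$ in the $d-1$ nonzero modes becomes such a $\tilde{\mathbf y}^\alpha$ after multiplication by at most one variable. Each $\alpha$ arises at most $d$ times. By Proposition 5,
$$
\rho_n(\boldsymbol\phi)\ge\frac1d\binom{n+d-3}{d-1}.\tag{11}
$$
The right side grows like $n^{d-1}$. By (1) and Theorem 1, $\operatorname{cd}(\boldsymbol\phi)=d$.

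At the equilibrium $\mathbf x^*=(F,\dots,F)$, the eigenvalues $F\omega_j-1$ are distinct by $(*)$, and no eigenvector has a zero entry. Hence (9) is observable from each $x_i$. Proposition 1 gives part 1.

For part 2, let $\mathbb Q_0$ be the field generated by the coefficients of the polynomial nodes. Since $\mathbb Q_0$ is countable, the open set contains a point at which the values of $\rho_m$ of the derivatives of $\boldsymbol\phi$ are algebraically independent over $\mathbb Q_0$. By the chain rule, these values are polynomials over $\mathbb Q_0$ in the $d$ coordinates and at most $N\binom{m+k}{k}$ derivatives of nodes. Now apply (11). ♦

Next we consider arbitrary couplings. Fix a directed graph on $\{1,\dots,d\}$ and a degree $p\ge3$. Let $f_i$ be a polynomial of degree at most $p$ in $x_i$ and in those $x_j$ for which $j\to i$ is an edge. Let $d_i$ be the number of vertices from which $i$ can be reached, including $i$. The function $\phi_i(T;\cdot)$ depends on at most $d_i$ variables.

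**Theorem 3.** *Fix $T>0$. For almost every choice of the coefficients of $\mathbf f$,*
$$
\operatorname{cd}(\phi_i(T;\cdot))=d_i\qquad\text{for all }i.
$$

**Remark 2.** For a chain $1\to2\to\cdots\to d$, every $f_i$ has at most two inputs, but the last component of the flow has compositional dimension $d$.

*Proof of Theorem 3.* By rescaling $\mathbf f$, assume $T=1$. Fix $i$. The vertices that reach $i$ form a closed subsystem, and the other variables can be frozen in any representation. We may therefore assume $d_i=d\ge2$.

We first construct one example. Choose a spanning tree directed toward $i$. Let $z$ be the sum of the states at the children of $i$, and put
$$
\dot x_i=zx_i+x_i^2+x_i^3,\qquad\dot x_j=\mu_jx_j+\sum_{l\text{ child of }j}x_l\quad(j\ne i).
$$
Number the vertices other than $i$ from $1$ to $d-1$. Take $\mu_1=-1$, and take the other $\mu_j$ distinct in $(0,1)$. The eigenvector of the linear subsystem for $\mu_j$ is nonzero exactly on the path from $j$ to a child of $i$. Hence there are linear coordinates $\xi_j$ with $\dot\xi_j=\mu_j\xi_j$ and $z=\sum_j\xi_j$.

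Use the trajectory on which $\xi_1=s$ and all other coordinates vanish, and leave $\xi_1$ unperturbed. Put $\ell=\sum_{j\ge2}\xi_j/\mu_j$ and $v=x_ie^{-\ell}$. Then
$$
\dot v=sv+e^\ell v^2+e^{2\ell}v^3,
$$
so $(\xi_2,\dots,\xi_{d-1},v)$ satisfies a system of the form (8). With $E=e^{1-s}$, and with $v,\xi_j$ now denoting initial values, the solution through degree three is
$$
E\Big(v+Iv^2+(I^2+I_*)v^3+\sum_{j\ge2}\mu_j^{-1}I_j\,\xi_jv^2\Big),\qquad I=\int_0^tE,\quad I_*=\int_0^tE^2,\quad I_j=\int_0^tEe^{\mu_jt}.
$$
The types are $(0,1)$, $(0,2)$ and $(\mu_j,1)$. In the second copy they are $(0,\kappa)$, $(0,2\kappa)$ and $(\mu_j,\kappa)$, with $\kappa=1/e$. Proposition 4 applies to each integral. Thus $v^2\partial_v$, $v^3\partial_v$ and $\xi_jv^2\partial_v$ are attained in the second copy. Since
$$
[\boldsymbol\xi^{\alpha'}v^2\partial_v,\ \boldsymbol\xi^\alpha v^q\partial_v]=(q-2)\,\boldsymbol\xi^{\alpha+\alpha'}v^{q+1}\partial_v,
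$$
so is every $\boldsymbol\xi^\alpha v^q\partial_v$ with $q\ge|\alpha|+3$. For large $n$, at least $cn^{d-1}$ of these fields have degree at most $n$. Proposition 5 gives as many algebraically independent derivatives of $\boldsymbol\phi$ along the trajectory. Fix such a set of derivatives for each $n$.

Now let the coefficients vary. The set of pairs $(\mathbf f,\mathbf x)$ for which $\boldsymbol\phi(1;\mathbf x)$ exists is open. It is connected, because $\mathbf f$ can be scaled down to zero within it. The countably many Wronskians of the chosen derivatives are analytic on this set. By the example, none vanishes identically, so each has a null zero set. By Fubini's theorem, almost every $\mathbf f$ satisfies $\rho_n(\boldsymbol\phi)\ge cn^{d-1}$ for all large $n$. Theorem 1 gives $\operatorname{cd}(\boldsymbol\phi)=d$.

Finally, replacing the equation for $x_i$ in the example by $\dot x_i=z$ gives an observable linear system. Hence almost every $\mathbf f$ is observable from $x_i$, and Proposition 1 applies. ♦

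The next theorem concerns a fixed finite smoothness, as in [1], and covers approximation as well as representation. Consider a system with a single general node,
$$
\dot{\mathbf x}=A\mathbf x+\mathbf b\,(\mathbf c^T\mathbf x)_+^m,\qquad\mathbf b\ne0,\quad m\ge2.\tag{12}
$$

**Theorem 4.** *Suppose that Assumption A holds, and let $D$ be a cube centered at the origin on which $\boldsymbol\phi(T;\cdot)$ is defined. Let a compositional function approximate $\boldsymbol\phi(T;\cdot)$ on $D$ with uniform error at most $\epsilon$. Suppose that it has sensitivity bound $S$ and $N$ general nodes, all in $W_m^\infty$ and with fewer than $d$ inputs. Then*
$$
NS\ge c\,\epsilon^{-1/(\nu dm)},\tag{13}
$$
*where $\nu$ is absolute and $c>0$ is independent of the approximation. In particular, no such function equals the flow on $D$.*

**Remark 3.** An explicit Runge–Kutta method of order $m$ achieves $N=O(\epsilon^{-1/m})$ and $S=O(1)$. For fixed $d$, the exponent in (13) therefore has the correct order in $m$. No other choice of graph and nodes avoids the polynomial growth of the DAG in [1], unless the sensitivities grow polynomially instead.

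*Proof of Theorem 4.* Uniformly for $t\le T$, we have $\boldsymbol\phi(t;\mathbf x)=e^{At}\mathbf x+O(|\mathbf x|^m)$. Variation of constants gives
$$
\boldsymbol\phi(T;\mathbf x)=e^{AT}\mathbf x+\int_0^Te^{A(T-t)}\mathbf b\,(\mathbf c^Te^{At}\mathbf x)_+^m\,dt+O(|\mathbf x|^{2m-1}).
$$
Apply Proposition 3 to a component $i$ with $b_i\ne0$. ♦

## 6 Optimal control

Let $\mathbf f$ be the vector field (9), with equilibrium $\mathbf x^*=(F,\dots,F)$. For $\beta>0$, consider the regulator problem
$$
V(\mathbf x)=\inf_{\mathbf u}\int_0^\infty\big(|\mathbf x(t)-\mathbf x^*|^2+\beta^{-1}|\mathbf u(t)|^2\big)\,dt,\qquad\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf u.\tag{14}
$$
Its Hamilton–Jacobi–Bellman equation is
$$
\nabla V\cdot\mathbf f-\tfrac\beta4|\nabla V|^2+|\mathbf x-\mathbf x^*|^2=0.\tag{15}
$$
The linearization is controllable and the cost is positive definite. By Lukes' theorem [25], (15) has a stabilizing analytic solution near $\mathbf x^*$, and the graph of its gradient is the local stable manifold of the hyperbolic equilibrium of the Hamiltonian system. Leaving a fixed neighborhood of $\mathbf x^*$ costs a fixed positive amount. Hence this solution is the value function near $\mathbf x^*$, and the optimal feedback is $\mathbf u^*=-\frac\beta2\nabla V$.

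**Theorem 5.** *Let $d\ge5$ be prime. For almost every $(F,\beta)\in\mathbb R\times(0,\infty)$, the restrictions of $V$ and $\mathbf u^*$ to a sufficiently small ball around $\mathbf x^*$ satisfy*
$$
\operatorname{cd}(V)=\operatorname{cd}(\mathbf u^*)=d.
$$

*Proof.* Differentiating (15) shows that $\nabla V$ solves a system (3) with $X=\mathbf f-\frac\beta2\nabla V$. By Proposition 1 and Theorem 1, it suffices to prove $\rho_n(\nabla V)\ge cn^{d-1}$ for large $n$.

Add a small disc around $(F,\beta)=(1/5,0)$ to the half-plane $\beta>0$. At its center, the linearization of $\mathbf f$ is stable, because $|\omega_j|\le2$. On the resulting connected parameter set, the stable manifold is a graph over $\mathbf x$ and depends analytically on the parameters. Thus the Taylor coefficients at $\mathbf x^*$ of each Wronskian are analytic in $(F,\beta)$. There are countably many Wronskians, so it is enough to prove the bound at $(1/5,0)$.

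Use the coordinates of (10). Let $Q$ be the quadratic term in the equation for $y_0$, and put $e=|\mathbf x-\mathbf x^*|^2/d$. From (9),
$$
\dot e=-2e-2FQ,\qquad|Q|\le2e.
$$
Hence all trajectories converge to $\mathbf x^*$, and $V=d\int_0^\infty e\,dt$ is analytic on $\mathbb R^d$. The function $W=V/d-e/2$ satisfies $\dot W=FQ$. It vanishes on the diagonal $x_1=\cdots=x_d$, where $Q=0$.

Append the equation $\dot z=FQ(\mathbf y)$ to (10); no doubling is needed. Write its solution as $z+\Sigma(t;\mathbf y)$. The new integrals of degree two are $I'_j=\int_0^tE_jE_{-j}$, $j\ne0$. Differentiating $E_jE_{-j}/E_0$, where $E_0=s$, gives
$$
(F\Omega_{j,-j}-1)\,I_{j,-j}+\Omega_{j,-j}\,I_j'\in\mathbb L_1.
$$
Both coefficients are nonzero, since $0<|F\Omega_{j,-j}|\le4/5$. Thus the $I_{jl}$ still generate $\mathbb L_2$, and Proposition 4 applies to each of them with $j,l\ne0$. We attain the fields $y_jy_l\,\partial/\partial y_{j+l}$ with $j,l,j+l\ne0$. We also attain $y_{-1}y_1(\partial_z+c_0\partial_{y_0})$ for some constant $c_0$. The splitting argument in the proof of Theorem 2 now gives at least $cn^{d-1}$ monomials $M$ of degree at most $n$ for which $M(\partial_z+c_0\partial_{y_0})$ is attained.

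Let $W_t$ be the Taylor series of $W$ at $\bar{\mathbf x}(t)$. Then
$$
W_t=(W_0+\Sigma)\circ Y^{-1}.
$$
Since $W$ vanishes on the diagonal, $\partial_{y_0}W_0(0)=0$. An automorphism that attains $M(\partial_z+c_0\partial_{y_0})$ therefore changes $W_t$ by a nonzero multiple of $M\circ Y^{-1}$, up to terms of higher degree. As in Proposition 5, the coefficients of these monomials in $W_t$ are algebraically independent. In degrees at least two, the Taylor coefficients of $W$ and $V/d$ differ by constants. This proves the required bound. ♦

Convexity, which is the hypothesis for the approximation results in [1, 6], does not restore the structure. Consider the strictly convex problem
$$
V(\mathbf x)=\inf_{\mathbf u}\int_0^T\big(|\mathbf u(t)|^2+(\mathbf c^T\mathbf x(t))_+^m\big)\,dt,\qquad\dot{\mathbf x}=A\mathbf x+B\mathbf u.\tag{16}
$$

**Theorem 6.** *Suppose that Assumption A holds and $m\ge3$. Then, for every $B$, the conclusions of Theorem 4 hold for the value function (16) on any cube centered at the origin.*

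*Proof.* Let $H$ be as in Proposition 3, with $w=1$. The zero control gives $V\le H$. By the convexity of $z_+^m$, the cost of any control is at least
$$
H(\mathbf x)+\|\mathbf u\|_{L^2}^2-C|\mathbf x|^{m-1}\|\mathbf u\|_{L^2}\ge H(\mathbf x)-C'|\mathbf x|^{2m-2}.
$$
Since $2m-2\ge4m/3$, Proposition 3 applies. ♦

## 7 Conclusions

The family of compositional functions is closed under the algebraic operations of [1], but not under integration or optimal control. For typical polynomial systems, and for the Lorenz-96 model in prime dimensions, every smooth representation of a flow component contains a node with as many inputs as the component itself. The success of neural networks on these problems therefore cannot be explained by an exact smooth compositional representation of the solution. An explanation through a growing sequence of graphs, as in [1], remains available, and Theorems 4 and 6 show that polynomial growth is necessary when sensitivities stay bounded.

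Several questions are not settled here. Does Theorem 2 hold in composite dimensions, such as $d=40$? Our proof uses primality to separate the weights $\Omega_{jl}$. Do Theorems 2 and 3 hold for $C^2$ nodes with no limit on their number? Can $S$ in (13) be replaced by the features of [1] alone, and can the factor $d$ be removed from the exponent? Our bounds count nodes of a given smoothness, and their consequences for the number of neurons with a fixed activation function and unrestricted weights remain to be determined.
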